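# ON THE BEST DESIGN AND THE EXACT LOCAL MINIMAX ERROR IN STOCHASTIC MINIMIZATION WITH A RANDOM LINEAR TERM

Claude

*Autonomous unpublished manuscript*

**1. Summary.** A function on the unit cube of $R^k$, with $r\ge3$ bounded derivatives, is to be minimized from $n$ values observed with normal errors at sequentially chosen points. Fabian (1968) asked which difference design gives the least asymptotic error in his version of the Kiefer–Wolfowitz procedure. We study this question for all designs and all sequential procedures at once. In our setting the function to be minimized is $f(x)-a'x$, where $f$ is unknown and the vector $a$ has a bounded density with compact support. The risk is averaged over $a$ and maximized over $f$.

We show first that Fabian's speed then needs no convexity. A single procedure has mean excess over the *global* minimum $O(n^{-(r-1)/r})$, uniformly over all $f$ with a given bound on the $r$th derivatives, in every dimension (Theorem 4.2). Without the averaging, the best possible order is $(\log n/n)^{r/(2r+k)}$.

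Secondly, we find the exact constant in the local asymptotic minimax risk (Theorem 5.1). Here the density of $a$ is continuous, and $f$ varies near a function $f_0$ whose Hessian is almost everywhere nonsingular and for which the minima of $f_0(x)-a'x$ are interior. The $r$th derivatives of $f-f_0$ obey a given $L^2$ bound and an arbitrarily large uniform bound. The function $f_0$ need not be convex. If its minima are also unique and nondegenerate, the theorem covers the mean square error of the minimizer as well. The constant is determined by a design problem, and no sequential procedure improves on one Newton step taken with the best design after a preliminary search.

Finally, for $k=1$ we give a best design in closed form (Theorem 6.1).

**2. Introduction.** Fabian (1967) accelerated the procedure of Kiefer and Wolfowitz (1952) to mean square error $O(n^{-(r-1)/r})$; his $s$ is our $r-1$. Fabian (1968) wrote the limiting constant as a variance term plus a bias term and minimized the first. He observed that the sum depends on unknown characteristics of $f$. Erickson, Fabian and Mařík (1995) continued the study of this family of designs. Lam, Li and Zhang (2020) gave minimax bounds for estimating a gradient from preassigned points.

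For strongly convex functions, Chen (1988) and Polyak and Tsybakov (1990) proved that the exponent cannot be improved. The dependence on $k$ is treated by Akhavan, Pontil and Tsybakov (2020) and Zhang et al. (2026). These bounds leave a constant factor undetermined. Without convexity, Paquier, Tsybakov, Portier and Kalan (2026) showed that the minimax excess has order $(\log n/n)^{r/(2r+k)}$ and that sequential choice does not improve it. Wang, Balakrishnan and Singh (2018) obtained better orders under conditions on the level sets. Theorem 4.2 has no such conditions.

The vector $a$ can be read as a vector of prices, or as a small perturbation in the sense of Spielman and Teng (2004). For fixed $f$ and almost every $a$ the minimum is unique and nondegenerate. This familiar fact gives no bound that is uniform in $f$ or integrable in $a$, and such a bound is what Section 4 supplies.

The averaging also makes an exact constant accessible. At a fixed point, linear estimates are in general not minimax (Sacks and Strawderman (1982)). For an integrated risk they can be, as Pinsker (1980) found. Theorem 5.1 is a counterpart of Pinsker's theorem in which the design, too, is optimized, separately and sequentially for every $a$.

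We write $D^jf$ for the array of $j$th derivatives, $|\cdot|$ for the Euclidean norm of an array, $|x|_B^2=x'Bx$, and vol for Lebesgue measure. The letter $C$ denotes constants that do not depend on $n$. Assumption 2.1 holds throughout. Assumption 2.2 is needed only for Remark 3.5, Lemma 4.3 and Section 5.

ASSUMPTION 2.1. $K=[0,1]^k$, $r\ge3$ is an integer, $\beta=1-1/r$, $f\in C^r(K)$ and $f_a(x)=f(x)-a'x$. The function $w$ is a bounded probability density on $R^k$ with compact support $A$. A procedure chooses $x_1,\dots,x_n\in K$, observes
$$Y_t=f_a(x_t)+\sigma Z_t,$$
and returns $\hat\theta\in K$. Here $\sigma>0$ and the $Z_t$ are independent standard normal variables. Each choice may depend on $n$, $a$, the earlier observations and independent randomization.

The minimizer $\theta(a)$ of $f_a$ is unique for almost every $a$, since every minimizer is a subgradient of the convex function $a\mapsto-\min f_a$. We consider two losses, and attach to each a function of a positive definite matrix $H$:

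$$\text{(I)}\quad f_a(\hat\theta)-\min f_a,\quad B(H)=\tfrac12H^{-1};\qquad\qquad\text{(II)}\quad|\hat\theta-\theta(a)|^2,\quad B(H)=H^{-2}.$$

The risk is $R_n(f)=\int E(\text{loss})\,w(a)\,da$.

ASSUMPTION 2.2. The density $w$ is continuous, $L>0$, and $f_0\in C^r(K)$. The Hessian $H(x)=D^2f_0(x)$ is nonsingular for almost every $x$. For $a\in A$, all minimizers of $f_0(x)-a'x$ are interior to $K$. We call $a$ *regular* if this function has a unique minimizer $\theta_0(a)$, interior to $K$, with $H(\theta_0(a))$ positive definite. For loss (II) only, every $a\in A$ is supposed regular; this holds if $H$ is positive definite on $K$.

The local classes are
$$\mathcal F(M,\delta)=\{f_0+g:\ g\in C^r(K),\ \|D^rg\|_2\le L,\ \|D^rg\|_\infty\le M,\ \|g\|_\infty\le\delta\}.$$

A *design* $d$ is a finite list of pairs $u_i,v_i\in R^k$. With step $c$, it replaces $Df(x)$ by
$$\sum_i v_i\,\frac{f(x+cu_i)-f(x-cu_i)}{2c}.\tag{2.3}$$
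Put $\psi_d(\omega)=\sum v_i\sin(u_i'\omega)$. For positive definite $B$ define
$$N_B(d)=\sum|v_i|_B,\qquad \Lambda_B(d)=\sup_{\omega\ne0}\frac{|\psi_d(\omega)-\omega|_B}{|\omega|^r},\qquad \Gamma(B)=\inf_d\,[N_B(d)^2+\Lambda_B(d)^2].\tag{2.4}$$
The quantity $N_B^2$ is the least value of Fabian's variance criterion $\sum|v_i|_B^2/\xi_i$ over allocations $\xi$, and $\Lambda_B^2$ takes the place of his bias term. The function $\Gamma$ is finite, monotone and homogeneous of degree one, hence continuous. It is positive because $N_B+\Lambda_B|\omega|^r\ge|\omega|_B$.

Let $\Theta=\{\theta_0(a):a\in A\text{ regular}\}$. Where $H(x)$ is positive definite, put
$$p(x)=w(Df_0(x))\det H(x),\qquad\gamma(x)=p(x)\,\Gamma(B(H(x))),\qquad\text{and let}\quad J=\int_\Theta\gamma^{1/\beta}dx.$$
On $\Theta$, $p$ is the density of $\theta_0(a)$ and $\gamma$ is bounded. Theorem 5.1 identifies the local minimax risk as
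$$L^{2/r}(\sigma^2J/n)^\beta.\tag{2.5}$$
For $k=1$, Theorem 6.1 gives $\Gamma(B)=r^{-1}(r-1)^\beta B$.

**3. Preliminary lemmas.** The first two lemmas use no smoothness. The idea that a random linear term stabilizes a nonconvex minimizer appears, for example, in Suggala and Netrapalli (2020). The change of variables in Lemma 3.2 is that of Minty (1962).

LEMMA 3.1. *Let $f$ be continuous on a box $Q$ with sides at most $l$, and let $\theta=\theta(a)$ minimize $f_a$ on $Q$. For $\eta>0$ put*
$$\rho_a(\eta)=\eta\,\sup\{|x-\theta|:\ x\in Q,\ f_a(x)-f_a(\theta)\le\eta|x-\theta|\}.$$
*Then the integral of $\rho_a(\eta)$ over any cube of side $b$, with edges parallel to the axes, is at most $4k^2\eta^2lb^{k-1}$.*

PROOF. Let $F(a)=-\min_Qf_a$. The function $G(y)=F(a+y)-F(a)-y'\theta$ is convex and nonnegative. If $x\ne\theta$ is admitted in the supremum and $y=2\eta(x-\theta)/|x-\theta|$, then
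$$G(y)\ge y'(x-\theta)-[f_a(x)-f_a(\theta)]\ge\eta|x-\theta|.$$
This $y$ is in the convex hull of the points $\pm te_i$, where $t=2k^{1/2}\eta$ and the $e_i$ are the coordinate vectors. Hence
$$\rho_a(\eta)\le\sum_i[F(a+te_i)+F(a-te_i)-2F(a)].$$
The integral of the $i$th term along a line parallel to $e_i$ is $t^2$ times the total increase of the slope of $F$ on that line. This increase is at most $l$. ∎

LEMMA 3.2. *Let $f$ be continuous on $K$ and $S_a(e)=\{x\in K:f_a(x)\le\min f_a+e\}$. Let $\nu_a(e,h)$ be the number of closed dyadic cubes of side $h$ that meet $S_a(e)$. Then, for $l>0$ and $W\ge2^{k+1}$,*
$$\operatorname{vol}\{a\in A:\operatorname{diam}S_a(e)\ge l\}\le Ce/l^2,\tag{3.2.1}$$
$$\operatorname{vol}\{a\in A:\nu_a(e,h)\ge W\}\le CW^{-1}(e/h^2)(1+e/h^2)^k.\tag{3.2.2}$$
*The constant depends only on $k$ and the diameter of $A$.*

PROOF. If the diameter is at least $l$, some point of $S_a(e)$ is at distance at least $l/2$ from $\theta(a)$. Then $\rho_a(2e/l)\ge e$, and (3.2.1) follows from Lemma 3.1 and Markov's inequality.

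Let $\bar S_a$ be the convex hull of $S_a(e)$. For $I\subset\{1,\dots,k\}$ let $m_I(a)$ be the $|I|$-dimensional volume of its projection on the coordinates in $I$, with $m_\emptyset=1$. Adding one coordinate segment at a time gives
$$h^k\nu_a(e,h)\le\operatorname{vol}(\bar S_a+[-h,h]^k)=\sum_I(2h)^{k-|I|}m_I(a).$$
Thus $\nu_a\ge W$ implies $m_I(a)\ge2^{-2k-1}Wh^{|I|}$ for some nonempty $I$. For $|I|=1$ apply (3.2.1). For $|I|\ge2$, by Markov's inequality, it suffices to prove
$$\int_Am_I(a)\,da\le Ce^{|I|/2}.\tag{3.2.3}$$

If $x\in S_a(e)$ and $y\in S_b(e)$, adding the two defining inequalities gives $(a-b)'(x-y)\ge-2e$. The same then holds on the convex hulls. Suppose that $a$ and $b$ agree outside $I$ and that $a_I+x_I=b_I+y_I$. It follows that $|x_I-y_I|^2\le2e$.

Now fix the coordinates of $a$ outside $I$, and consider all pairs $(x_I,a_I)$ with $a\in A$, $x\in\bar S_a$. The map $(x_I,a_I)\mapsto(x_I,a_I+x_I)$ preserves volume. In the image, the second component is bounded, and each section with a fixed second component has diameter at most $(2e)^{1/2}$. This proves (3.2.3). ∎

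We say that a design has *order $r$* if $\psi_d(\omega)=\omega+O(|\omega|^{r+1})$, that is, if (2.3) is exact for polynomials of degree at most $r$. The definitions (2.4) extend to a finite $R^k$-valued measure $v$: put $\psi_v(\omega)=\int\sin(u'\omega)\,dv(u)$, and let $N_B(v)$ be the total variation in the norm $|\cdot|_B$.

LEMMA 3.3. (i) *The infimum of $N_B^2+\Lambda_B^2$ over measures and its infimum over designs of order $r$ both equal $\Gamma(B)$.*

(ii) *Let $\epsilon>0$. For $B$ in a compact set of positive definite matrices, there are designs $d(B)$ of order $r$, with fixed $u_i$ and with $v_i$ continuous in $B$, such that*
$$N_B(d(B))^2\le(1+\epsilon)\beta\,\Gamma(B),\qquad\Lambda_B(d(B))^2\le(1+\epsilon)r^{-1}\Gamma(B).\tag{3.3.1}$$

PROOF. (i) Let $v$ be a measure with $\Lambda_B(v)<\infty$, and let $\epsilon>0$. Taking its odd part, we may suppose that its total mass is zero. Let $\chi$ be smooth, even, compactly supported and equal to 1 near 0, with $0\le\chi\le1$. Let $\varphi_R$ have Fourier transform $\chi(R\omega)$, and put $T_Rv=v-v*\varphi_R-D\varphi_R$. Then
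$$\psi_{T_Rv}(\omega)-\omega=(1-\chi(R\omega))(\psi_v(\omega)-\omega).$$
As $R\to\infty$, both $v*\varphi_R$ and $D\varphi_R$ tend to zero in $L^1$, the first because $v$ has mass zero.

Fix a large $R$, and apply $T_R$ to the restriction of $v$ to a sufficiently large ball centered at 0. Since $1-\chi(R\omega)$ vanishes near 0, the result $v_1$ satisfies $N_B(v_1)\le N_B(v)+\epsilon$ and $\Lambda_B(v_1)\le\Lambda_B(v)+\epsilon$. Moreover $v_1$ has all moments, and $\psi_{v_1}(\omega)=\omega$ near 0.

Write $dv_1=y\,d\mu$ with $|y|_B=1$. By the theorem of Richter (1957), the $\mu$-integrals of finitely many integrable functions are reproduced by a positive measure with finite support. Apply it to $1$, to $|u|^{r+1}$, to $y(u)$ times the monomials of degree at most $r$, and to $y(u)\sin(u'\omega)$ for $\omega$ in a finite set $\Omega$. We obtain a design $d$ with $N_B(d)=N_B(v_1)$, with $|\psi_d(\omega)-\omega|\le C|\omega|^{r+1}$, and with Lipschitz constant of $\psi_d$ at most $C$. The constant does not depend on $\Omega$. The ratio in (2.4) is therefore below $\epsilon$ outside a fixed annulus. Taking for $\Omega$ a fine net of that annulus gives $\Lambda_B(d)\le\Lambda_B(v)+2\epsilon$.

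(ii) Replacing $(u_i,v_i)$ by $(tu_i,v_i/t)$ multiplies $N_B$ by $t^{-1}$ and $\Lambda_B$ by $t^{r-1}$. For the best $t$ we have $N_B^2=(r-1)\Lambda_B^2$. So by (i) each $B$ has a design of order $r$ that satisfies (3.3.1) strictly, and the same design serves in a neighborhood of $B$. Both $N_B$ and $\Lambda_B$ are convex in the weights, so these designs can be combined by a finite partition of unity. ∎

LEMMA 3.4. *For every positive definite $B$ and $\epsilon>0$ there is a smooth, even, compactly supported real function $s$ with $\int|\omega|^{2r}s^2d\omega\le1$ such that, for every measure $v$,*
$$N_B(v)^2+\int|\psi_v(\omega)-\omega|_B^2\,s(\omega)^2d\omega\ge(1-\epsilon)\Gamma(B).\tag{3.4.1}$$

PROOF. Only the measures with $N_B^2\le\Gamma(B)$ matter, and they form a convex, weak* compact set. In place of $s^2$ allow any even, continuous, compactly supported $S\ge0$ with $\int|\omega|^{2r}S\le1$. The left side of (3.4.1) is then affine in $S$ and convex in $v$. It is also lower semicontinuous in $v$: by the Riemann–Lebesgue lemma, weak* convergence of $v$ implies weak convergence of $\psi_v$ in $L^2(S\,d\omega)$.

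Under these conditions the minimum over $v$ and the supremum over $S$ may be interchanged (Fan (1953)). The supremum over $S$ equals $N_B(v)^2+\Lambda_B(v)^2$, which is at least $\Gamma(B)$ by Lemma 3.3. Hence some $S$ satisfies (3.4.1) with $\epsilon/2$. Majorize it by a smooth square with nearly the same weighted integral, and normalize. ∎

REMARK 3.5. We record some consequences of Assumption 2.2. The regular vectors form an open set, on which $\theta_0$ is a diffeomorphism inverse to $Df_0$. The set $A_0$ of irregular $a\in A$ is compact. It is null, by almost everywhere uniqueness and Sard's theorem. The set $\Theta_0$ of all minimizers of $f_0(x)-a'x$, $a\in A_0$, is also compact. It is null because $Df_0$ maps it into $A_0$ and is a local diffeomorphism at almost every point.

For fixed $M$, the interpolation inequalities for derivatives give $\|f-f_0\|_{C^{r-1}}\to0$ as $\delta\to0$, uniformly on $\mathcal F(M,\delta)$. Consequently, on any compact set of regular vectors, $\theta(a)\to\theta_0(a)$ uniformly, and for small $\delta$ and some $\lambda>0$,
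$$f_a(x)-f_a(\theta(a))\ge\lambda|x-\theta(a)|^2\qquad(x\in K).\tag{3.5.1}$$

**4. The speed without convexity.** The *nodes* of a dyadic cube are the $r^k$ points of the equally spaced product grid that includes its vertices. To *fit* a family of cubes of side $h$ is to take $h^{-2r}$ new observations at each of their nodes, and to interpolate the means on each cube by a polynomial of degree less than $r$ in each variable. Adjacent cubes use the same means at common nodes, so the interpolant $P$ is continuous.

Suppose $\|D^rf\|_\infty\le M$, and let $z$ be the largest absolute standardized error of a mean. Interpolation reproduces Taylor polynomials of degree $r-1$. Hence on each fitted cube
$$|D^i(P-f_a)|\le C(M+\sigma z)h^{r-i},\qquad i=0,1,2.\tag{4.0}$$
The bound for $i=1$ is also a Lipschitz constant of $P-f_a$ on the union of the cubes. To see this, extend $P$ to $K$ using the true values at all other nodes.

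PROCEDURE 4.1. For an integer $T\ge0$ put $h=2^{-T}$, $h_j=2^{-j}$, $t_j=h_j/h$ and $W_j=2^{k+1}t_j^{2r-1}$. Start with $\mathcal C_0=\{K\}$. At stage $j$ fit $\mathcal C_j$, obtaining $P_j$. If $j<T$, retain the $W_j$ cubes with the smallest minima of $P_j$, or all cubes if there are fewer. Their dyadic children form $\mathcal C_{j+1}$. At stage $T$ return a minimizer $X$ of $P_T$ on the union of $\mathcal C_T$.

At most $C\sum W_jh_j^{-2r}\le C_1h^{-2r}$ observations are used, with $C_1=C_1(k,r)$. For $n\ge C_1$ take the largest $T$ with $C_1h^{-2r}\le n$. The procedure does not use $a$, $w$, $M$ or $\sigma$. Selecting cells by rank is familiar from tree searches such as that of Bartlett, Gabillon and Valko (2019).

THEOREM 4.2. *For loss* (I), *all $n\ge C_1$, and all $f$ with $\|D^rf\|_\infty\le M$, Procedure 4.1 satisfies*
$$R_n(f)\le C\|w\|_\infty\,n^{-\beta}.$$
*The constant depends only on $k$, $r$, $\sigma$, $M$ and the diameter of $A$.*

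PROOF. Let $\alpha=1/(2k+4)$. Let $z_j$ be the largest absolute standardized error at stage $j$, and put $U=1+\max_jt_j^{-\alpha}z_j$. Given the past, $z_j$ is the maximum of at most $CW_j$ absolute standard normal variables. Summing their tails gives
$$P(U>u)\le C\exp(-u),\tag{4.2.1}$$
uniformly in $f$, $a$ and $T$. On the event $U\le u$, (4.0) shows that $|P_j-f_a|\le e_j$ on $\bigcup\mathcal C_j$ and that $P_T-f_a$ has Lipschitz constant $\eta$, where
$$e_j=Cu\,t_j^\alpha h_j^r,\qquad\eta=Cu\,h^{r-1}.$$
The best ranked cube is always retained. So the minimum of $f_a$ over the current cubes increases by at most $2e_j$ at stage $j$, and the final choice loses at most $2e_T$. There are two cases.

(a) The point $\theta=\theta(a)$ belongs to $\bigcup\mathcal C_T$. Then $P_T(X)\le P_T(\theta)$, so
$$f_a(X)-f_a(\theta)\le\min\{\eta|X-\theta|,\ 2e_T\}.\tag{4.2.2}$$
In particular the loss is at most $\rho_a(\eta)$.

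(b) The point $\theta$ belongs to $\bigcup\mathcal C_j$ but not to $\bigcup\mathcal C_{j+1}$. The loss is then at most $2\sum_{i\ge j}e_i\le4e_j$. Each of the $W_j$ retained cubes contains a point at which $P_j\le P_j(\theta)$, so $\nu_a(2e_j,h_j)\ge W_j$.

Thus on $U\le u$ the loss is bounded by the nonrandom quantity
$$\Delta_a(u)=\rho_a(\eta)+4\sum_{j<T}e_j\,1\{\nu_a(2e_j,h_j)\ge W_j\}.$$
By Lemma 3.1 the integral of the first term over $A$ is at most $Cu^2h^{2r-2}$. By (3.2.2), for $u\ge1$ the integral of the $j$th summand is at most
$$Cu^{k+2}t_j^{(k+2)\alpha}h_j^{2r-2}/W_j\le Cu^{k+2}h^{2r-2}t_j^{-1/2}.\tag{4.2.3}$$
Hence $\int_A\Delta_a(u)\,da\le Cu^{k+2}h^{2r-2}$. By (4.2.1) the expected loss is at most $C\sum_{u=1}^\infty\exp(-u)\Delta_a(u)$. Since $h^{2r-2}\le Cn^{-\beta}$, the theorem follows. ∎

For the exact constant we need to know that the irregular vectors contribute little.

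LEMMA 4.3. *Let Assumption 2.2 hold and fix $M$.*

(i) *For every $\epsilon>0$ there is an open set $V\supset A_0$ such that, for small $\delta$, large $n$ and $f\in\mathcal F(M,\delta)$,*
$$\int_{V\cap A}E[f_a(X)-\min f_a]\,da\le\epsilon h^{2r-2}.$$

(ii) *For $a$ in a compact set of regular vectors, small $\delta$, large $n$ and $f\in\mathcal F(M,\delta)$, the event $U\le(\log h)^2$ implies $|X-\theta(a)|\le CUh^{r-1}$.*

PROOF. (i) Work on $U\le u$, and fix $t\ge1$ and a dyadic length $l$. By (4.2.3), case (b) with $t_j>t$ contributes at most $Cu^{k+2}h^{2r-2}t^{-1/2}$. In the other cases the loss is at most $2e$, where $e=2\max_{t_j\le t}e_j\le C_tuh^r$. By (3.2.1), the vectors with $\operatorname{diam}S_a(e)\ge l$ then contribute at most $C_tu^2h^{2r}/l^2$.

For the remaining vectors, define $\rho_a^l$ as $\rho_a$ with the added restriction $|x-\theta|\le l$. In case (a) the loss is at most $\rho_a^l(\eta)$, by (4.2.2). In case (b), $S_a(e)$ meets more than $2^k$ cubes of side $h_j$, so its diameter is at least $h$, and $\rho_a^l(2e/h)\ge e$. In both cases the loss is at most $2\rho_a^l(C_tuh^{r-1})$.

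If $V$ and $\delta$ are small, then for $a\in V\cap A$ the point $\theta(a)$ is interior to $K$ and within $l$ of $\Theta_0$. Since $\Theta_0$ is compact and null, its $l$-neighborhood meets $o(l^{-k})$ dyadic cubes $Q$ of side $l$, as $l\to0$. The vectors with $\theta(a)\in Q$ satisfy $a=Df(\theta(a))$, so they lie in a cube of side $Cl$. Apply Lemma 3.1 on the part of $K$ in the concentric triple of $Q$. It bounds the contribution of these vectors by $C_tu^2h^{2r-2}l^k$.

Sum over $Q$, and over $u$ with the weights (4.2.1). Choosing first $t$, then $l$, then $V$ and $\delta$, and finally $n$ proves (i).

(ii) Take $u=U$. By (3.5.1) and $r\ge3$,
$$\nu_a(2e_j,h_j)\le\big[2+C(Ut_j^\alpha h_j)^{1/2}\big]^k.$$
If $h_j\le h^{1/2}$, the right side tends to $2^k$ uniformly. If $h_j>h^{1/2}$, it is at most $CU^{k/2}t_j^{1/4}$, while $t_j>h^{-1/2}$. In both cases it is eventually less than $W_j$. So case (a) occurs, and (4.2.2) with (3.5.1) gives $|X-\theta|\le\eta/\lambda$. ∎

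**5. The exact constant.**

THEOREM 5.1. *Under Assumptions 2.1 and 2.2, for either loss,*
$$\lim_{M\to\infty}\ \lim_{\delta\to0}\ \limsup_{n\to\infty}\ n^\beta\inf\sup_{f\in\mathcal F(M,\delta)}R_n(f)=L^{2/r}(\sigma^2J)^\beta,$$
*where the infimum is over all sequential procedures. The same holds with $\liminf$ in place of $\limsup$. The constant is approached by Procedure 5.3, whose definition involves neither $f_0$ nor $M$, when its parameters $\tau$ and then $\epsilon$ tend to zero.*

The theorem follows from Lemmas 5.2 and 5.4. In this section $h=n^{-1/(2r)}$, so that $h^{2r-2}=n^{-\beta}$. The lower bound combines a nearly normal prior, as in Pinsker's theorem, with the van Trees argument (see Gill and Levit (1995)).

LEMMA 5.2. *For every $0<\epsilon<1$ there is $C_0$, independent of $L$, such that for $M\ge C_0L$ and every $\delta>0$,*
$$\liminf_n\ n^\beta\inf\sup_{f\in\mathcal F(M,\delta)}R_n(f)\ge\frac{(1-\epsilon)^2}{1+\epsilon}L^{2/r}(\sigma^2J)^\beta.$$

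PROOF. *The prior.* The function $\ell^2=L^2\gamma^{1/\beta}/J$ satisfies $\int_\Theta\ell^2=L^2$ and $\int_\Theta\ell^{2/r}\gamma=L^{2/r}J^\beta$. Approximate these integrals by Riemann sums in the open set $\Theta\cap\{p>0\}$. We obtain finitely many disjoint closed cubes $Q_i$, smaller concentric cubes $Q_i'$, numbers $\ell_i>0$ proportional to $L$, and positive definite matrices $B_i$ with $B_i\le p(x)B(H(x))$ on $Q_i$, such that
$$\sum\ell_i^2\operatorname{vol}Q_i<L^2,\qquad\sum\ell_i^{2/r}\Gamma(B_i)\operatorname{vol}Q_i'\ge(1-\epsilon)L^{2/r}J^\beta.\tag{5.2.1}$$
Let $\chi_i$ be smooth, supported in $Q_i$ and equal to 1 near $Q_i'$, with $0\le\chi_i\le1$. Define $c_i$ by $\ell_ic_i^r=\sigma n^{-1/2}$.

Take $s_i$ from Lemma 3.4 for $B_i$, and put $\phi_i(y)=(2\pi)^{-k/2}\int\cos(\omega'y)s_i(\omega)\,d\omega$. For $z\in b\mathbb Z^k$ let $\phi_{iz}(y)=b^{k/2}\phi_i(y-z)$. Since $s_i$ has compact support, Poisson's formula gives, for a sufficiently small fixed $b$,
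$$\sum_z\phi_{iz}(y)\phi_{iz}(\tilde y)=\int\cos(\omega'(y-\tilde y))\,s_i(\omega)^2d\omega.\tag{5.2.2}$$
Let the $\zeta_{iz}$ be independent, with a smooth, symmetric, compactly supported density $q$ of variance 1 and Fisher information $I\in[1,1+\epsilon]$. A smoothly truncated normal density will do. Put $f=f_0+g$, where
$$g=\sum_{i,z}\zeta_{iz}\Phi_{iz},\qquad\Phi_{iz}(x)=\sigma n^{-1/2}\chi_i(x)\phi_{iz}(x/c_i).$$

The $\phi_i$ decrease rapidly with all derivatives, and the $\zeta_{iz}$ are bounded. Hence $\|D^jg\|_\infty=O(h^{r-j})$ for $j\le r$, and $\|D^rg\|_\infty\le C_0L$ for large $n$. By (5.2.2),
$$E\|D^rg\|_2^2\le\sum\ell_i^2\operatorname{vol}Q_i+o(1).$$
As a quadratic form in the $\zeta_{iz}$, $\|D^rg\|_2^2$ has coefficients that are uniformly $O(h^k)$ and whose absolute values have a bounded sum. Its variance is therefore $O(h^k)$. So $f\in\mathcal F(M,\delta)$ with probability tending to one.

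*Reduction to a gradient.* Fix $a$ with $x_0=\theta_0(a)\in Q_i'$. Write $H=H(x_0)$, $B=B(H)$ and $\theta=\theta(a)$. From $Df(\theta)=a$,
$$-H(\theta-x_0)=Dg(x_0)+o(h^{r-1}).$$
By Taylor's formula and (3.5.1), the loss is at least $(1-o(1))\min\{|H(\hat\theta-\theta)|_B^2,h\}$. Let $\hat G$ be the projection of $-H(\hat\theta-x_0)$, in the norm $|\cdot|_B$, on a ball about 0 of radius $Ch^{r-1}$ that contains all possible values of $-H(\theta-x_0)$. Then, uniformly,
$$\text{loss}\ge|\hat G-Dg(x_0)|_B^2-o(n^{-\beta}).\tag{5.2.3}$$
The right side is $O(n^{-\beta})$. The event $f\notin\mathcal F(M,\delta)$ thus contributes only $o(n^{-\beta})$ to its prior mean.

*The information bound.* Drop the index $i$, except in $B_i$. Let $\xi$ be the expected empirical distribution of $x_1,\dots,x_n$ under the prior, for the given $a$. Put $d_z=(D\phi_z)(x_0/c)$ and
$$\Delta=\sigma^{-1}cn^{1/2}(\hat G-Dg(x_0))=\sigma^{-1}cn^{1/2}\hat G-\sum_z\zeta_zd_z.$$
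The rules for choosing the points do not depend on $\zeta$. The logarithmic derivative of the joint density with respect to $\zeta_z$ is therefore
$$S_z=q'(\zeta_z)/q(\zeta_z)+\sigma^{-1}\sum_tZ_t\Phi_z(x_t).$$
Integration by parts gives $E\Delta S_z=d_z$. The martingale property of the last sum gives
$$ES_zS_{\tilde z}=I\,1\{z=\tilde z\}+\int\chi(x)^2\phi_z(x/c)\phi_{\tilde z}(x/c)\,d\xi(x).$$
For finitely many nonzero vectors $T_z$, put $y(x)=\chi(x)\sum T_z\phi_z(x/c)$. Expanding $E|\Delta-\sum T_zS_z|_{B_i}^2\ge0$ yields
$$E|\Delta|_{B_i}^2\ge2\sum d_z'B_iT_z-I\sum|T_z|_{B_i}^2-\int|y|_{B_i}^2d\xi.$$
By continuity this holds for all square summable $(T_z)$. At the maximum of the right side,
$$IT_z=d_z-\int\phi_z(x/c)\chi(x)y(x)\,d\xi(x),$$
and the value is $I\sum|T_z|_{B_i}^2+\int|y|_{B_i}^2d\xi$.

Let $v$ be the image of the measure $\chi y\,d\xi$ under $x\mapsto(x-x_0)/c$. Then $N_{B_i}(v)^2\le\int|y|_{B_i}^2d\xi$. By (5.2.2),
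$$\sum|IT_z|_{B_i}^2=\int\Big\{|\psi_v(\omega)-\omega|_{B_i}^2+\Big|\int\cos(u'\omega)\,dv(u)\Big|_{B_i}^2\Big\}s(\omega)^2d\omega.$$
Lemma 3.4 now gives $E|\Delta|_{B_i}^2\ge(1-\epsilon)\Gamma(B_i)/I$, that is,
$$E|\hat G-Dg(x_0)|_{B_i}^2\ge\frac{1-\epsilon}{1+\epsilon}\,\Gamma(B_i)\,\ell_i^{2/r}(\sigma^2/n)^\beta.$$
Integrate (5.2.3), using $w(a)\,da=p(x_0)\,dx_0$, $pB\ge B_i$ and (5.2.1). This proves the lemma. ∎

PROCEDURE 5.3. Fix $0<\epsilon,\tau<\frac14$. Let $\mathcal H_\tau$ be the set of symmetric matrices with eigenvalues in $[\tau,1/\tau]$. Take the designs of Lemma 3.3(ii) for the matrices $B(H)$, $H\in\mathcal H_{\tau/4}$. Let $\kappa$ be a continuous function of $H$ with values in $[0,1]$, equal to 1 on $\mathcal H_{\tau/2}$ and to 0 outside $\mathcal H_{\tau/4}$. Put
$$\gamma(a,H)=w(a)\det H\,\Gamma(B(H)),\qquad\Psi(a,H)=\kappa(H)\frac{(\gamma(a,H)+\tau)^{1/\beta}}{\det H},$$
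with $\Psi=0$ where $\kappa=0$.

*Step 1.* Fit all dyadic cubes with a side of order $n^{-1/(4r+2k)}$. This takes $O(n^{1/2})$ observations. Adding $a'x$ to the interpolant gives an estimate $\tilde f$ of $f$. Let $\tilde H$ be its piecewise Hessian, taken from any adjacent cube on a face. Let $\tilde\theta(b)$ minimize $\tilde f(x)-b'x$, and put
$$\hat J=\tau+\int_A\Psi(b,\tilde H(\tilde\theta(b)))\,db.$$

*Step 2.* Run Procedure 4.1 with $\lfloor\epsilon n\rfloor$ observations, obtaining $X$. Put $\hat H=\tilde H(X)$. If $\hat H\notin\mathcal H_\tau$, or if $X$ is within $\tau$ of the boundary of $K$, return $X$.

*Step 3.* Otherwise take $\hat B=B(\hat H)$, the design $d(\hat B)$, and the step $\hat c$ given by
$$\hat c^{\,2r}=\frac{\sigma^2\hat J}{nL^2(\gamma(a,\hat H)+\tau)^{1/\beta}}.$$
Take $\lceil(1-2\epsilon)n\xi_i/2\rceil$ observations at each of the points $X\pm\hat cu_i$, where $\xi_i=|v_i|_{\hat B}/N_{\hat B}$. Insert the means in (2.3) to get $\hat D$. Return $X-\hat H^{-1}\hat D$ if $|\hat H^{-1}\hat D|\le h$, and return $X$ otherwise.

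For large $n$ all these points lie in $K$, and at most $n$ observations are used. The quantity estimated by $\hat J$ is
$$J_\tau=\tau+\int_A\Psi(b,H(\theta_0(b)))\,db=\tau+\int_\Theta\kappa(H(x))(\gamma(x)+\tau)^{1/\beta}dx,$$
and $J_\tau\to J$ as $\tau\to0$.

LEMMA 5.4. *For every $M$ and $\epsilon$, and all sufficiently small $\tau$, Procedure 5.3 satisfies*
$$\lim_{\delta\to0}\limsup_n\ n^\beta\sup_{f\in\mathcal F(M,\delta)}R_n(f)\le\frac{1+\epsilon}{1-2\epsilon}L^{2/r}(\sigma^2J_\tau)^\beta+2\epsilon.$$

PROOF. Here $o(1)$ refers to $n\to\infty$ followed by $\delta\to0$, uniformly in $f$. The losses are bounded, so events of probability $O(n^{-2})$ can be discarded. Outside such an event, (4.0) shows that $\tilde f-f$ and $\tilde H-D^2f$ tend uniformly to zero. Almost every $b\in A$ is regular, so bounded convergence gives $\hat J=J_\tau+o(1)$. The ratio $\hat c/h$ always lies between two positive constants.

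Let $b_{c,d}f(x)$ be (2.3) minus $Df(x)$. For the designs in use, subtracting a Taylor polynomial gives
$$|b_{c,d}f|\le Cc^{r-1},\qquad|\partial_xb_{c,d}f|+|\partial_cb_{c,d}f|\le Cc^{r-2},\qquad|b_{c,d}f-b_{c,\tilde d}f|\le Cc^{r-1}\max_i|v_i-\tilde v_i|.\tag{5.4.1}$$
The designs have order $r$ and $D^rf_0$ is uniformly continuous. Hence
$$b_{c,d}f_a=b_{c,d}g+o(c^{r-1}),\qquad g=f-f_0.\tag{5.4.2}$$

*Irregular vectors.* For loss (II) there are none, and we take $V=V_1=\emptyset$. For loss (I), use Lemma 4.3(i) to choose an open $V\supset A_0$ on which the loss of $X$ contributes at most $\epsilon n^{-\beta}$. In either case take $\tau$ so small that, for $a\in A\setminus V$, we have $H(\theta_0(a))\in\mathcal H_{2\tau}$ and $\theta_0(a)$ is at least $2\tau$ from the boundary.

Suppose a move $y=-\hat H^{-1}\hat D$ is made. For large $n$ we have $D^2f\le\frac32\hat H$ along it, and so
$$f_a(X+y)-f_a(X)\le(Df_a(X)-\hat D)'y-\tfrac14y'\hat Hy\le\tau^{-1}|\hat D-Df_a(X)|^2.$$
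By (5.4.1) the mean of the last expression is at most $Cn^{-\beta}$, uniformly in $a$. Choose an open $V_1$ with $A_0\subset V_1\subset V$, of volume so small that this increase contributes at most $\epsilon n^{-\beta}$ on $V_1$.

*Regular vectors.* Lemma 4.3(ii) applies on $A\setminus V_1$. Outside a negligible event, Step 3 is reached for every $a\in A\setminus V$. For $a\in A\setminus V_1$, it is reached only if $a$ belongs to the compact set
$$A_1=\{a\in A\setminus V_1:\ H(\theta_0(a))\in\mathcal H_{\tau/2}\}.$$
It remains to bound the contribution of Step 3 on $A_1$. There $\hat D$ is $O(Uh^{r-1})$ plus a normal error of order $h^{r-1}$, so the move is made except with probability $O(n^{-2})$.

Write $Df_a(X)=\bar H(X-\theta)$, where $\bar H$ is an average of Hessians. Then
$$\hat H(\hat\theta-\theta)=(\hat H-\bar H)(X-\theta)-(\hat D-Df_a(X)).$$
The first term is $o(1)Uh^{r-1}$, and the loss is at most $(1+o(1))|\hat H(\hat\theta-\theta)|_{\hat B}^2$. Up to $o(n^{-\beta})$, the mean loss is therefore bounded by the mean of the conditional variance plus the squared conditional bias of $\hat D$, both in the norm $|\cdot|_{\hat B}$. Put
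$$\mu=\Big(\frac{\sigma^2J_\tau}{nL^2}\Big)^\beta,\qquad c(x)^{2r-2}=\frac{\mu}{\gamma(x)+\tau}.$$
Then $\hat c=(1+o(1))\,c(\theta_0(a))$.

*Variance.* The conditional variance is at most $\sigma^2N_{\hat B}^2/((1-2\epsilon)n\hat c^2)$. Also
$$\frac{\gamma(x)\sigma^2}{nc(x)^2}\le\mu L^2\frac{(\gamma(x)+\tau)^{1/\beta}}{J_\tau}.$$
Integrate over $\theta_0(A_1)$, where $\kappa=1$, and use (3.3.1). The variance contributes at most
$$\frac{1+\epsilon}{1-2\epsilon}\,\beta\mu L^2+o(n^{-\beta}).\tag{5.4.3}$$

*Bias.* Let $Q$ be a closed cube interior to $K$. Let $\chi$ be a cutoff with values in $[0,1]$, equal to 1 near $Q$ and supported in a slightly larger cube $Q^+$. The Fourier multiplier of $b_{c,d}$ has $B$-norm at most $\Lambda_B(d)c^{r-1}|\omega|^r$. By Plancherel's formula, for small $c$,
$$\int_Q|b_{c,d}g|_B^2\le\Lambda_B(d)^2c^{2r-2}\|D^r(\chi g)\|_2^2.$$
The terms involving derivatives of $\chi$ are $o(1)$ by Remark 3.5. The integral of $|D^rg|^2$ over $Q^+\setminus Q$ is at most $M^2\operatorname{vol}(Q^+\setminus Q)$, which is arbitrarily small. Hence
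$$\int_Q|b_{c,d}g|_B^2\le\Lambda_B(d)^2c^{2r-2}\Big(\int_Q|D^rg|^2+o(1)\Big).\tag{5.4.4}$$

By (5.4.1) and (5.4.2) we may replace $X$ by $\theta(a)$, and $f_a$ by $g$, in the bias. Substitute $x=\theta(a)$, so that $w(a)\,da=(p(x)+o(1))\,dx$. Cover a neighborhood of $\theta_0(A_1)$ by small nonoverlapping cubes $Q$. On each, replace $p$, $\hat B$, the design and the step by the values $p_Q$, $B_Q$, $d(B_Q)$, $c_Q$ that correspond to its center. By continuity and (5.4.1), the error is an arbitrarily small multiple of $n^{-\beta}$ if the cubes are small enough. By (3.3.1),
$$p_Q\,\Lambda_{B_Q}(d(B_Q))^2\,c_Q^{2r-2}\le(1+\epsilon)\mu/r$$
for every $Q$. Summing (5.4.4) and using $\|D^rg\|_2\le L$, we find that the bias contributes at most
$$(1+\epsilon)r^{-1}\mu L^2+o(n^{-\beta}).\tag{5.4.5}$$
Since $\beta+r^{-1}=1$ and $\mu L^2=L^{2/r}(\sigma^2J_\tau/n)^\beta$, the lemma follows from (5.4.3) and (5.4.5). ∎

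COROLLARY 5.5. *If $w$ is continuous, then for every $M>0$ the minimax risk for loss* (I) *over $\{f:\|D^rf\|_\infty\le M\}$ has exact order $n^{-\beta}$.*

PROOF. The upper bound is Theorem 4.2. For the lower bound apply Lemma 5.2 with $L=M/C_0$, taking for $f_0$ a large multiple of the squared distance from the center of $K$. ∎

**6. The design minimizing $N^2+\Lambda^2$ for $k=1$.** Take $B=1$ and omit the subscript. Problem (2.4) is now a form of the problem of Stechkin (1967) on approximating differentiation by bounded operators. The form with a Fourier weight was treated by Arestov (2015), and we do not claim the minimal value as new. We give a direct proof that produces a finite design.

Put $b_j=4^{-j}\binom{2j}{j}$ and
$$\psi_m(\omega)=\sum_{j<m}\frac{b_j}{2j+1}\sin^{2j+1}\omega,\qquad T_m=\frac\pi2-\psi_m\Big(\frac\pi2\Big).$$
By the arcsine series, $\psi_m(\omega)$ increases to $\omega$ on $[0,\pi/2]$. Choose $m\ge1$ with $T_{m+1}<\pi/(2r)\le T_m$. Let $\psi$ be the convex combination of $\psi_m$ and $\psi_{m+1}$ for which $\psi(\pi/2)=\beta\pi/2$. Define a design by
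$$u_i=2i-1\quad(i=1,\dots,m+1),\qquad\sum v_i\sin(u_i\omega)=\psi(\omega).\tag{6.0}$$

THEOREM 6.1. *For $k=1$ and every integer $r\ge3$,*
$$\Gamma(1)=r^{-1}(r-1)^\beta.$$
*The infimum is attained by the design* (6.0) *after a change of scale. For $r\ge4$ this design has order $r$.*

PROOF. Every design satisfies $\omega\le N+\Lambda\omega^r$ for $\omega>0$. Hence $N^2+\Lambda^2\ge\omega^2/(1+\omega^{2r})$, and the choice $\omega^{2r}=1/(r-1)$ gives the lower bound.

The sine coefficients of each odd power of $\sin\omega$ alternate in sign, beginning with a positive one. So (6.0) has $N=\psi(\pi/2)=\beta\pi/2$. We shall show that
$$0\le e(\omega):=\omega-\psi(\omega)\le\Lambda_0\omega^r\quad(\omega\ge0),\qquad\Lambda_0=r^{-1}(2/\pi)^{r-1}.\tag{6.1.1}$$
This suffices, because the best change of scale gives the value
$$r(r-1)^{-\beta}(N^{r-1}\Lambda)^{2/r},\tag{6.1.2}$$
and $N^{r-1}\Lambda_0=\beta^{r-1}/r$.

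The left inequality in (6.1.1) follows from the arcsine series on $[0,\pi/2]$, and from $|\psi|\le N<\pi/2$ beyond. For the right one, put $G=\Lambda_0\omega^r-e$. Both $G$ and $G'$ vanish at $0$ and at $\pi/2$. We claim that the subset of $(0,\pi/2)$ on which $G''<0$ is an interval. Granting this, $G$ is nonnegative on the two outer pieces by convexity, and on the middle piece by concavity.

The identity $2jb_j=(2j-1)b_{j-1}$ gives $-\psi_m''=(2m-1)b_{m-1}\sin^{2m-1}\omega$. Thus, with $s=\sin\omega$,
$$e''=s^{2m-1}(\alpha_0+\alpha_1s^2),\qquad\alpha_0>0,\quad\alpha_1\ge0.$$
If $r=3$, then $m=1$, and $G''/s=6\Lambda_0s^{-1}\arcsin s-\alpha_0-\alpha_1s^2$ is a convex function of $s^2$. This proves the claim for $r=3$.

Let $r\ge4$. Then $2m\ge r$. Indeed $T_2>\pi/8$ and $T_3>\pi/10$, and for $j\ge4$,
$$T_j\ge\sum_{i\ge j}\frac{b_i}{2i+2}=b_j\ge\frac1{2j^{1/2}}\ge\frac{\pi}{4j-2}.$$
In particular the design has order $r$. With $y=\alpha_1s^2/(\alpha_0+\alpha_1s^2)$,
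$$\omega\,\big(\log(e''/\omega^{r-2})\big)'=F-(r-2),\qquad F=(2m-1+2y)\,\omega\cot\omega.$$
Put $z=\tan\omega$. Comparing derivatives shows that $\omega\ge3z/(3+z^2)$. If $z^2\le3/(4m-2)$, then
$$F\ge(2m-1)(1-z^2/3)\ge2m-\tfrac32>r-2.$$
If $z^2>3/(4m-2)$, then
$$(\log F)'=\frac1\omega-z-\frac1z+\frac{4y(1-y)}{z(2m-1+2y)}\le-\frac{2z}3+\frac1{(2m-1)z}<0.$$
So $e''/\omega^{r-2}$ first increases and then decreases. This proves the claim, and with it (6.1.1) on $[0,\pi/2]$.

For $0\le t\le\pi/2$, the symmetry of $\psi$ about $\pi/2$ gives
$$e(\pi/2+t)=e(\pi/2-t)+2t\le\Lambda_0(\pi/2-t)^r+2t\le\Lambda_0(\pi/2+t)^r.$$
For $\omega\ge\pi$ we have $e(\omega)\le(1+\beta/2)\omega\le r^{-1}2^{r-1}\omega\le\Lambda_0\omega^r$. ∎

EXAMPLE 6.2. For $r=3$,
$$u=[1,\ 3],\qquad v=[(\pi+1)/4,\ -(\pi-3)/12],\qquad\xi=[0.9887,\ 0.0113].$$
This design does not have order 3, so before use in Procedure 5.3 it needs the modification of Lemma 3.3, whose cost is arbitrarily small. For $r=5$,
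$$u=[1,\ 3,\ 5,\ 7],\qquad v=[1.18006,\ -0.07002,\ 0.00632,\ -0.00023].$$

For odd $r$, the design of Theorem 5.1 in Fabian (1968) has $N=r-2$. Letting $\omega\to0$ shows that it has $\Lambda\ge2^{3-r}/r!$. By (6.1.2), its value at the best scale exceeds $\Gamma(1)$ by a factor of at least
$$\Big[\frac{2^{3-r}(r-2)^{r-1}r^r}{r!\,(r-1)^{r-1}}\Big]^{2/r}.$$
This is about $1.08$ for $r=3$ and $1.34$ for $r=5$, and it tends to $\exp(2)/4\approx1.85$.

REMARK 6.3. For $k\ge2$ we have $\Gamma(B)$ only as the value of the convex problem (2.4), and we do not know a closed form. The exponent in Theorem 4.2 is free of $k$, but the constant obtained grows rapidly with $k$. All procedures here use the total number of observations in advance.
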